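# Network $p$-median location with interval data: the exact guarantee of a bounded set of candidate sites

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $p$-median problem on a network when each vertex weight lies in an interval whose upper end is at most $\rho$ times its lower end. Candidate sites are reserved before the weights are known, and the facilities are chosen among them afterwards. For every fixed $p$ and $\rho>1$, we determine the infimum of the cost ratios that can be guaranteed, for all realizations, with a number of sites independent of the network. It equals $1+2(\rho-1)/(\sqrt3+\sqrt\rho)^2$ for $\rho\le3$ and $2(\rho+1)/(\rho+3)$ for $\rho\ge3$. Any smaller ratio can require almost as many sites as there are vertices. On networks that exclude a fixed minor, a number of sites linear in $p$ and polynomial in $\rho/\varepsilon$ guarantees the ratio $1+\varepsilon$. When edge lengths are arbitrary, no class of graphs has a threshold strictly between these two cases.

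## 1. Introduction

Let $G=(V,E)$ be a connected undirected network with $n$ vertices, positive edge lengths and shortest path distance $d$. A *plan* is a nonempty set $X$ of at most $p$ points of $G$, which may be vertices or interior points of edges. The $p$-median problem is

$$z(w)=\min_X F(w,X),\qquad F(w,X)=\sum_{v\in V}w_v\,d(X,v). \tag{1}$$

The weight vector $w$ is known only to lie in $H=\{w: l_v\le w_v\le u_v\text{ for all }v\}$. We say that the data have *spread* $\rho\ge1$ if $0\le l_v\le u_v\le\rho l_v$ for every $v$. Vertices without demand are allowed.

Demir, Tansel and Scheuenstuhl (2005) proposed to meet this uncertainty by reserving several sites and making the final choice once the demands are known. They called a set *unionwise permanent* if it contains an optimal solution for every $w\in H$, and they found the smallest such set for one facility on a tree. They asked what should be done when this set is large, and they left general networks and multiple facilities for future work.

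The exact set can contain a constant fraction of the vertices even on a path. The value of reserving sites therefore depends on the following question: *how close to optimal can one stay, for all realizations, with a number of sites that does not grow with the network?* We answer it for every $p$ and every finite spread. Define

$$\alpha(\rho)=\begin{cases}1+\dfrac{2(\rho-1)}{(\sqrt3+\sqrt\rho)^2}, & 1\le\rho\le3,\\[3mm] \dfrac{2(\rho+1)}{\rho+3}, & \rho\ge3.\end{cases} \tag{2}$$

For data of spread $\rho>1$ and for $0<\varepsilon\le1$, we prove the following.

1. On every network, $(2\rho/\varepsilon)^{O(p)}$ sites guarantee the ratio $\alpha(\rho)+\varepsilon$ (Theorem 1).
2. Any fixed ratio below $\alpha(\rho)$ can require $n-p-O(\log n)$ sites (Theorem 2). The exponential dependence on $p$ in the first statement is also necessary, at least when $\rho\le1.01$ and $\varepsilon\le(\rho-1)/200$ (Theorem 3).
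3. If $G$ has no $K_h$ minor, then $p\,(h\rho/\varepsilon)^{O(h^2)}$ sites guarantee the ratio $1+\varepsilon$ (Theorem 4). This covers trees and planar networks.
4. With arbitrary edge lengths, every class of graphs has threshold either $1$ or $\alpha(\rho)$ (Corollary 1).

Section 2 defines the solution concept, and Section 3 compares it with earlier approaches. Section 4 contains the theorems and their proofs. Section 5 lists the questions that remain.

## 2. Regions of near-optimality and the threshold

For $\beta\ge1$, a plan $X$ is *$\beta$-optimal* for $w$ if $F(w,X)\le\beta z(w)$. Its *region of $\beta$-optimality* is the set of all $w\in H$ for which this holds. We use two notions.

1. A set $U$ of points is a *$\beta$-unionwise permanent solution* if the regions of $\beta$-optimality of the plans $X\subseteq U$ cover $H$.
2. Fix $p$ and $\rho$, and let $\mathcal G$ be a class of connected graphs. Call $\beta$ *attainable* if there is a number $N$ such that every graph in $\mathcal G$, with any edge lengths and any data of spread $\rho$, has a $\beta$-unionwise permanent solution of at most $N$ points. The *threshold* of $\mathcal G$ is the infimum of the attainable values.

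For $\beta=p=1$, the first notion is that of Demir *et al.* (2005).

**Example 1.** Let $p=1$ and let $G$ be a path $v_1,\dots,v_n$ with all intervals equal to $[1,\rho]$. Suppose $n/(\rho+1)<i\le n/2$. Give $v_1,\dots,v_i$ a common weight slightly above $(n-i)/i$, and give the other vertices weight 1. Then $v_i$ is the unique median. By symmetry, an exact unionwise permanent solution needs at least $n(\rho-1)/(\rho+1)-O(1)$ points.

If the intervals are changed to $[0,1]$, all demand may fall on any one vertex, and every finite $\beta$ requires all $n$ vertices. Some restriction such as a finite spread is thus unavoidable.

A *vertex plan* is a plan contained in $V$. We use the vertex optimality property of Hakimi (1965): for a given $w$, each point of a plan can be moved to an endpoint of its edge without increasing the cost. In particular, if $U$ is $\beta$-unionwise permanent, then so is the set obtained by replacing each interior point of $U$ by both endpoints of its edge.

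Write $Z=z(l)$. Then

$$Z\le z(w)\le\rho Z\qquad\text{for all } w\in H. \tag{3}$$

If $Z=0$, one vertex plan has cost zero for every $w\in H$. We therefore assume $Z>0$ when proving upper bounds.

## 3. Comparison to minimax regret and other approaches

The minimax regret approach commits to one solution in advance (Averbakh and Berman, 2000; Averbakh, 2005). Take $p=1$ and a single edge of unit length with both intervals equal to $[1,\rho]$. The point at distance $t$ from one end has worst-case ratio $1+(\rho-1)\max\{t,1-t\}$. Hence no single point guarantees less than $(1+\rho)/2$. This grows without bound, whereas $\alpha(\rho)$ stays below 2 (Table 1).

**Table 1.** Worst-case ratios

| Spread $\rho$ | 1.5 | 2 | 3 | 10 | $\to\infty$ |
|---|---|---|---|---|---|
| One site, single edge | 1.25 | 1.5 | 2 | 5.5 | $\infty$ |
| Threshold $\alpha(\rho)$, all networks | 1.114 | 1.202 | 1.333 | 1.692 | 2 |

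Three other lines of work construct small candidate sets.

- Gupta *et al.* (2025) construct portfolios that approximate every nonnegative combination of given objectives. Their general bound is exponential in the number of objectives, which here is the number of demand vertices.
- Jaiswal and Kumar (2023) use a random set of $\mathrm{poly}(p/\varepsilon)$ sites in a general metric. When customers may host facilities, it gives the ratio $2+\varepsilon$ with high probability for any one fixed assignment of customers to clusters. Our set is larger as a function of $p$, but it serves all of $H$ at once and approaches the best possible ratio.
- Cohen-Addad *et al.* (2019b) show that $p(\varepsilon^{-1}\log n)^{O(\varepsilon^{-3})}$ sites give the ratio $1+\varepsilon$ on a planar network with known weights. Theorem 4 removes the dependence on $n$, is polynomial in $1/\varepsilon$, and allows interval weights and any excluded minor.

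Several ingredients of our proofs come from the literature on approximation algorithms. Describing a facility by a nearby customer and a radius follows Cohen-Addad *et al.* (2019a). Randomizing between that customer and another site follows Anand and Lee (2024). The radii in Lemma 3 are a variant of those of Mettu and Plaxton (2003). The lower bounds use the incidence networks of Guha and Khuller (1999) and the partition systems of Feige (1998).

## 4. Analysis

We write $\alpha=\alpha(\rho)$ and $t_+=\max\{t,0\}$.

### 4.1. *The constant $\alpha(\rho)$*

Define

$$(\lambda,q^*)=\Bigl(1,\ \frac{\sqrt3}{\sqrt3+\sqrt\rho}\Bigr)\ \text{ if }\rho\le3,\qquad (\lambda,q^*)=\Bigl(\frac{8\rho}{(\rho+1)(\rho+3)},\ \frac12\Bigr)\ \text{ if }\rho\ge3.$$

In both cases $0<\lambda\le1$ and $1/2\le q^*<1$. For every real $q$,

$$\alpha\bigl(3+(\rho-3)q\bigr)-\bigl(1+(\rho-1)q\bigr)\bigl(2+\lambda(1-2q)\bigr)=2\lambda(\rho-1)(q-q^*)^2. \tag{4}$$

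Indeed, the two sides have the same coefficient of $q^2$, and substitution shows that they agree at $q=0$ and $q=1$. Since either $\lambda=1$ or $q^*=1/2$, putting $q=q^*$ gives

$$\alpha=\frac{\bigl(1+(\rho-1)q^*\bigr)(3-2q^*)}{3+(\rho-3)q^*}. \tag{5}$$

**Lemma 1.** *Let $W\in[1,\rho]$ and $D\in[1,3]$ be random variables with any joint distribution. Then*

$$\mathbb E[W]\,\bigl(\lambda\,\mathbb E[D]+2(1-\lambda)\bigr)\le\alpha\,\mathbb E[WD].$$

**Proof.** Write $\mathbb E[D]=3-2q$ and $m=\lambda\,\mathbb E[D]+2(1-\lambda)=2+\lambda(1-2q)$. We must show that $\mathbb E[W(m-\alpha D)]\le0$. This is clear if $m\le\alpha$, so assume $\alpha<m\le3$.

The function $\varphi(t)=\max\{m-\alpha t,\ \rho(m-\alpha t)\}$ is convex, and $W(m-\alpha D)\le\varphi(D)$. Hence

$$\mathbb E[W(m-\alpha D)]\le q\varphi(1)+(1-q)\varphi(3)=q\rho(m-\alpha)+(1-q)(m-3\alpha).$$

The last expression is the negative of the left side of (4). ■

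### 4.2. *Frames*

To apply Lemma 1 at each vertex, we need to know its distance to an optimal plan within a factor of 3, up to a small total error. We show that this information can be guessed with a probability that does not depend on $n$.

Let $A$ be an optimal vertex plan for $l$. Assign each vertex to a nearest member of $A$, and let $L_a$ be the total lower weight assigned to $a$. After deleting unused members, we may assume that every $L_a>0$.

An *index* is a vector $k=(k_a)_{a\in A}$ of nonnegative integers with sum at most $2p$. There are at most $\binom{3p}{p}\le8^p$ indices. Given $k$, put

$$t_a=\frac{2\rho Zk_a}{pL_a},\qquad s(v)=\min_{a\in A}\{d(v,a)+t_a\}.$$

Then

$$Z\le\sum_v l_vs(v)\le Z+\sum_aL_at_a\le5\rho Z. \tag{6}$$

A plan $X$ *obeys* $k$ if $d(X,a)\le t_a$ for all $a\in A$.

**Lemma 2.** *A plan that is optimal for some $w\in H$ obeys some index.*

**Proof.** By (3), such a plan has $F(l,X)\le F(w,X)\le\rho Z$. The triangle inequality gives $\sum_aL_ad(X,a)\le F(l,A)+F(l,X)\le2\rho Z$. Take $k_a=\lceil pL_ad(X,a)/(2\rho Z)\rceil$. ■

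A *frame* is a nonempty list of at most $p$ pairs $(c,r)$ with $c\in V$ and $r\ge0$. Its vertices $c$ form a plan $C$, and it defines the function

$$b(v)=\min_{(c,r)}\ \max\{r,\ d(v,c)-r\}.$$

Note that $d(C,v)\le2b(v)$. Fix $0<\eta\le1$. A vertex plan $X$ *fits* the frame if

$$d(X,v)\le3b(v)\ \text{ for all }v,\qquad\text{and}\qquad\sum_vl_v\bigl(b(v)-d(X,v)\bigr)_+\le\eta Z. \tag{7}$$

**Algorithm Frame** (for a given index $k$)

*Step 1.* Draw $p$ pairs independently from $\{(c,r):c\in V,\ 0\le r\le s(c)\}$, with density $l_c/\sum_vl_vs(v)$ at $(c,r)$.

*Step 2.* In each drawn pair, round $r$ down to the nearest of the numbers $d(c,y)$, $y\in V$. Append the pairs $(a,t_a)$, $a\in A$.

*Step 3.* Retain each entry of the list independently with probability $1/2$.

**Lemma 3.** *Let the vertex plan $X$ obey $k$. With probability at least $(\eta/(60\rho))^p$, the retained list is a frame that $X$ fits and that satisfies $b\le s$.*

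**Proof.** Partition $V$ into sets $V_x$, $x\in X$, by assigning each vertex to a nearest member of $X$. Put $\tau=\eta Z/p$. For $0\le R\le\infty$, let

$$\Omega_x(R)=\{(c,r):c\in V_x,\ d(x,c)\le r\le\min\{R,s(c)\}\}.$$

Under the unnormalized density $l_c$, this set has measure

$$m_x(R)=\sum_{v\in V_x}l_v\bigl(\min\{R,s(v)\}-d(x,v)\bigr)_+.$$

The function $m_x$ is continuous and eventually constant, and $m_x(0)=0$. Call $x$ *large* if $m_x(\infty)\ge\tau$, and in that case choose a finite $R_x$ with $m_x(R_x)=\tau$. Otherwise set $R_x=\infty$. In both cases $m_x(R_x)\le\tau$.

Suppose that $j$ members of $X$ are large. Their sets $\Omega_x(R_x)$ are disjoint, and by (6) each has probability at least $\eta/(5\rho p)$. The first $j$ draws therefore put one pair in each of these sets with probability at least

$$j!\Bigl(\frac{\eta}{5\rho p}\Bigr)^j\ge\frac{p!}{p^p}\Bigl(\frac{\eta}{5\rho}\Bigr)^p\ge\Bigl(\frac{\eta}{5e\rho}\Bigr)^p.$$

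Assume that this happens. The *candidates* of $x$ are its drawn and rounded pair, if $x$ is large, and the pairs $(a,t_a)$ with $a\in A\cap V_x$. Every candidate $(c,r)$ of $x$ satisfies $d(x,c)\le r$. For each $x$ that has candidates, select one of least radius. The selected pairs form a frame, and Step 3 retains exactly these with probability at least $4^{-p}$. Since $20e<60$, it remains to verify the properties of this frame.

Let $(c,r)$ be selected for $x$. For every $v$,

$$d(X,v)\le d(v,c)+r\le3\max\{r,\ d(v,c)-r\}.$$

This proves the first part of (7). Also $d(v,c)-r\le d(v,x)$, so

$$b(v)\le\max\{r,\ d(v,x)\}\qquad\text{for all }v. \tag{8}$$

Given $a\in A$, apply (8) to the $x$ with $a\in V_x$. Then $r\le t_a$ and $d(v,x)\le d(v,a)+t_a$. Minimizing over $a$ gives $b\le s$.

If $x$ is large, its selected radius is at most $R_x$. Together with (8) and $b\le s$, this shows that for every $x\in X$ and $v\in V_x$,

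$$\bigl(b(v)-d(x,v)\bigr)_+\le\bigl(\min\{R_x,s(v)\}-d(x,v)\bigr)_+.$$

The sum in (7) is thus at most $\sum_xm_x(R_x)\le\eta Z$. ■

### 4.3. *Unionwise permanent solutions on general networks*

We first show that one random plan competes with all the plans that fit a given frame.

**Lemma 4.** *Suppose that the set $\mathcal X$ of vertex plans fitting a frame is nonempty. There is a distribution of plans $Y\in\mathcal X\cup\{C\}$ such that*

$$\mathbb E\,F(w,Y)\le\alpha F(w,X)+2\rho\eta Z\qquad\text{for all }w\in H,\ X\in\mathcal X.$$

**Proof.** For $X\in\mathcal X$ put $f_X(v)=\max\{b(v),d(X,v)\}$, so that $b\le f_X\le3b$. Consider the finite zero-sum game in which the minimizer chooses $Y\in\mathcal X\cup\{C\}$, and the maximizer chooses a corner $w$ of $H$ together with a plan $X\in\mathcal X$. The payoff is

$$F(w,Y)-\alpha\sum_vw_vf_X(v).$$

Fix any distribution of $(w,X)$. Let the minimizer play an independent copy of $X$ with probability $\lambda$, and play $C$ otherwise. The expected contribution of $v$ to the payoff is at most

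$$\mathbb E[w_v]\bigl(\lambda\,\mathbb E[f_X(v)]+2(1-\lambda)b(v)\bigr)-\alpha\,\mathbb E[w_vf_X(v)].$$

This is zero if $l_vb(v)=0$. Otherwise it is nonpositive by Lemma 1 with $W=w_v/l_v$ and $D=f_X(v)/b(v)$.

By the minimax theorem, one distribution of $Y$ has nonpositive expected payoff against every corner $w$ and every $X\in\mathcal X$. By linearity the same holds for all $w\in H$. Finally, (7) gives $\sum_vw_vf_X(v)\le F(w,X)+\rho\eta Z$, and $\alpha<2$. ■

Lemmas 3 and 4 yield a random plan that succeeds for any one $w$ with a probability independent of $n$. A union bound over the realizations would bring back the dependence on $n$. The next lemma avoids this by allowing a small additive margin.

**Lemma 5.** *Let $f\in\mathbb R^V$ be a random vector with finitely many values. Suppose that $0\le f\le g$ for a fixed vector $g$ with $u\cdot g\le B$. Let $f^1,\dots,f^N$ be independent copies of $f$, and let $\gamma,\delta>0$. With probability at least $1-4B/(\gamma\delta\sqrt N)$, the following holds simultaneously for all $w\in H$ and $\theta\ge0$:*

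$$\Pr(w\cdot f\le\theta)\ge\delta\quad\Longrightarrow\quad\min_j\,w\cdot f^j\le\theta+\gamma.$$

**Proof.** Only $\theta\le B$ needs attention. Put $\psi(t)=\min\{1,t_+/\gamma\}$ and

$$\Gamma=\sup_{w\in H,\ 0\le\theta\le B}\Bigl(\frac1N\sum_j\psi(w\cdot f^j-\theta)-\mathbb E\,\psi(w\cdot f-\theta)\Bigr).$$

Taking $\theta=B$ shows that $\Gamma\ge0$. If the implication fails for some $(w,\theta)$, then $\Gamma\ge\delta$.

Let $\sigma_1,\dots,\sigma_N$ be independent uniform signs. The symmetrization inequality and the contraction inequality for the $(1/\gamma)$-Lipschitz function $\psi$ (Shalev-Shwartz and Ben-David, 2014, Lemmas 26.2 and 26.9) give, in turn,

$$\mathbb E\,\Gamma\le\frac2N\,\mathbb E\sup_{w,\theta}\sum_j\sigma_j\psi(w\cdot f^j-\theta)\le\frac2{\gamma N}\,\mathbb E\sup_{w,\theta}\sum_j\sigma_j(w\cdot f^j-\theta).$$

The last expectation is at most

$$\sum_vu_v\,\mathbb E\Bigl|\sum_j\sigma_jf^j_v\Bigr|+B\,\mathbb E\Bigl|\sum_j\sigma_j\Bigr|\le2B\sqrt N,$$

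by the Cauchy–Schwarz inequality. Markov's inequality completes the proof. ■

For $0<\varepsilon\le1$, set

$$\eta=\frac{\varepsilon}{8\rho},\qquad\delta=\frac{\varepsilon}{10}\Bigl(\frac{\eta}{60\rho}\Bigr)^p,\qquad N=\Bigl\lceil\Bigl(\frac{240\cdot8^p\rho^2}{\varepsilon\delta}\Bigr)^2\Bigr\rceil.$$

**Algorithm Reserve**

*Step 1.* For each index $k$, run Algorithm Frame $N$ times independently.

*Step 2.* For each run that returns a frame with $b\le s$ that some vertex plan fits, record a plan drawn independently from the distribution of Lemma 4. For every other run, record $A$.

*Step 3.* Return the union $U$ of the recorded plans.

**Theorem 1.** *Let $p\ge1$ and $0<\varepsilon\le1$. Every network with data of spread $\rho$ has an $(\alpha(\rho)+\varepsilon)$-unionwise permanent solution of at most $(2\rho/\varepsilon)^{O(p)}$ vertices. Algorithm Reserve returns one with probability at least $1/2$.*

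**Proof.** We have $|U|\le p\,8^pN=(2\rho/\varepsilon)^{O(p)}$.

Fix an index $k$. Every plan $Y$ recorded for it satisfies $d(Y,\cdot)\le3s$. By (6), Lemma 5 applies with $f=d(Y,\cdot)$, $g=3s$, $B=15\rho^2Z$ and $\gamma=\varepsilon Z/2$. Its failure probability is at most $8^{-p}/2$. With probability at least $1/2$, its conclusion therefore holds for all indices. Assume that it does.

Let $w\in H$, let $X$ be an optimal vertex plan for $w$, and let $k$ be an index obeyed by $X$. Consider the distribution of the plan $Y$ produced by one run for $k$. Conditional on any frame with the properties in Lemma 3, Lemma 4 and (3) give $\mathbb E\,F(w,Y)\le(\alpha+\varepsilon/4)z(w)$. By Markov's inequality, the conditional probability that $F(w,Y)\le(\alpha+\varepsilon/2)z(w)$ is at least

$$\frac{\varepsilon/4}{\alpha+\varepsilon/2}\ge\frac{\varepsilon}{10}.$$

By Lemma 3, the unconditional probability is at least $\delta$. The conclusion of Lemma 5 now supplies a recorded plan of cost at most $(\alpha+\varepsilon/2)z(w)+\varepsilon Z/2\le(\alpha+\varepsilon)z(w)$. ■

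For $p=1$ the size is $O(\rho^8/\varepsilon^6)$. The distribution in Step 2 solves a linear program with $n^{O(p)}$ variables and constraints, because for each $X$ the maximization over $w$ in Lemma 4 separates by vertex.

### 4.4. *Lower bounds*

The ratio in Theorem 1 cannot be improved, even if almost all the vertices may be reserved.

**Theorem 2.** *Let $p\ge1$, $\rho>1$ and $1\le\beta<\alpha(\rho)$. For all sufficiently large $n$, there is an $n$-vertex network with data of spread $\rho$ in which every $\beta$-unionwise permanent solution has at least $n-p-O(\log n)$ points. The implied constant depends only on $\rho$ and $\beta$.*

**Proof.** Put $q=q^*$, fix a small $\gamma>0$, and let $m=\lceil2\gamma^{-2}\ln n\rceil$. The network has $m$ *customers*, $p-1$ *remote vertices* and $n-m-p+1$ *depots*.

For each depot $x$, form a set $S_x$ by including each customer independently with probability $q$. By Hoeffding's inequality, each of the conditions

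$$\Bigl|\frac{|S_x|}m-q\Bigr|\le\gamma,\qquad\Bigl|\frac{|S_x\cap S_y|}m-q^2\Bigr|\le\gamma\quad(x\ne y)$$

fails with probability at most $2n^{-4}$. We may therefore fix sets that satisfy all of them.

Join each depot $x$ to the members of $S_x$ by edges of length 1, and join every two customers by an edge of length 2. Attach each remote vertex to a customer by an edge of length $7\rho$. A customer is then at distance 1 from $x$ if it lies in $S_x$, and at distance 3 otherwise. Customers have the interval $[1/m,\rho/m]$, remote vertices have weight 1, and depots have weight 0.

Let $w^x$ give weight $\rho/m$ to the members of $S_x$ and $1/m$ to the other customers. Then $z(w^x)\le3\rho$. A vertex plan costs at least $7\rho$ if it omits a remote vertex or contains only remote vertices. Since $\beta<2$, a $\beta$-optimal vertex plan consists of all the remote vertices and one further vertex $y$, which serves all the customers. Up to an error $O(\rho(\gamma+1/m))$, its cost is

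$$\begin{cases}3+(\rho-3)q&\text{if }y=x,\\ \bigl(1+(\rho-1)q\bigr)(3-2q)&\text{if $y$ is another depot},\\ 2\bigl(1+(\rho-1)q\bigr)&\text{if $y$ is a customer}.\end{cases}$$

By (5), the second value is $\alpha$ times the first. The third is at least the second, because $q\ge1/2$. For small $\gamma$ and large $n$, every $\beta$-optimal vertex plan for $w^x$ thus contains $x$.

A $\beta$-unionwise permanent solution must consequently contain, for each depot $x$, either $x$ or an interior point of an edge at $x$. No edge joins two depots, so these points are distinct. ■

This construction explains the change of formula at $\rho=3$. The ratio between a wrong depot and the right one is largest at $q=\sqrt3/(\sqrt3+\sqrt\rho)$. For $\rho>3$ this value is below $1/2$, and a customer would then be a better location than a wrong depot.

We next show that the bound of Theorem 1 cannot, in general, be made subexponential in $p$.

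**Theorem 3.** *Let $1<\rho\le1.01$ and $\beta=\alpha(\rho)+(\rho-1)/200$. For every $p$, there is a network with data of spread $\rho$ in which every $\beta$-unionwise permanent solution has at least $e^{p/200}$ points.*

**Proof.** By Hoeffding's inequality, a Hamming ball of radius $0.45p$ contains at most a fraction $e^{-p/200}$ of $\{0,1\}^p$. Greedy selection therefore gives a set $\mathcal K$ of at least $e^{p/200}$ words, any two of which differ in at least $0.45p$ positions.

Put $\Delta=6(\rho-1)$ and let $M$ be large. The network has three kinds of vertices.

- There is a depot $x_{\kappa j}$ of weight zero for each $\kappa\in\mathcal K$ and $1\le j\le p$.
- For each $j$ there are two groups $B_{j,0}$ and $B_{j,1}$ of $M$ *local customers* each, with intervals $[1/M,\rho/M]$. Depot $x_{\kappa j}$ is joined to all of $B_{j,\kappa_j}$ by edges of length 1, and to all of $B_{j,1-\kappa_j}$ by edges of length 7.
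- For each map $\phi:\mathcal K\to\{1,\dots,p\}$ there are $M$ *global customers*, joined to the depots $x_{\kappa,\phi(\kappa)}$, $\kappa\in\mathcal K$, by edges of length 7. The global customers have equal fixed weights with total $4\Delta p$.

Fix $\kappa$. Give each $B_{j,\kappa_j}$ total weight $\rho$, and give each other group total weight 1. The depots of $\kappa$ form a plan of cost $p(\rho+7+28\Delta)$.

Let $X$ be a vertex plan with no depot of $\kappa$. In the bounds below we disregard the saving on the at most $p$ customers that belong to $X$. This saving tends to zero as $M\to\infty$, uniformly in $X$.

Let *block $j$* consist of $B_{j,0}$, $B_{j,1}$ and the depots with second subscript $j$. Let $n_j$ be the number of members of $X$ in it. The local customers of a block are at distance at least 8 from every vertex outside it. Call $j$ *good* if $n_j=1$ and that member is a depot $x_{\kappa'j}$ with $\kappa'_j=\kappa_j$. The local customers of block $j$ cost at least

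- $\rho+7$ if $j$ is good;
- $1+7\rho$ if $n_j=1$ and the member is any other depot;
- $2\rho+8$ if $n_j=1$ and the member is a customer;
- $8(1+\rho)$ if $n_j=0$;
- $1+\rho$ if $n_j\ge2$.

In each of the last four cases, the bound is at least $\rho+7+\Delta-8(n_j-1)$. Since $\sum_jn_j\le p$, the total local cost is at least $p(\rho+7)$ plus $\Delta$ for each block that is not good.

Let $y_{\kappa'}p$ be the number of depots of $\kappa'$ in $X$, and let $y=\max_{\kappa'\ne\kappa}y_{\kappa'}$. A word attaining this maximum differs from $\kappa$ in at least $0.45p$ positions, and $X$ omits only $(1-y)p$ of its depots. Hence at least $(0.45-(1-y))p$ blocks are not good.

The fraction of global customers with no adjacent depot in $X$ is

$$\prod_{\kappa'}(1-y_{\kappa'})\ge\frac{1-y}4.$$

Here we used that the other $y_{\kappa'}$ are at most $1/2$ and have sum at most 1, and that $1-t\ge4^{-t}$ on $[0,1/2]$. These customers travel at least 8, and the remaining global customers travel at least 7. The global cost is thus at least $28\Delta p+\Delta(1-y)p$.

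Adding the two bounds, $X$ costs at least $p(\rho+7+28\Delta+0.45\Delta)$. For large $M$, its ratio to the optimum is therefore at least

$$1+\frac{2.7(\rho-1)}{8+169(\rho-1)}-o(1)>1+0.278(\rho-1).$$

By (2), $\beta\le1+0.273(\rho-1)$. Every $\beta$-optimal vertex plan for this realization thus contains a depot of $\kappa$. This holds for every $\kappa$, and no edge joins two depots, so at least $|\mathcal K|$ points are needed. ■

### 4.5. *Networks with an excluded minor*

A graph has a *$K_h$ minor* if it contains $h$ disjoint, connected, pairwise adjacent vertex sets. Trees have no $K_3$ minor, and planar graphs have no $K_5$ minor. In Lemmas 6 and 7, $G$ has no $K_h$ minor and $h\ge3$.

The first lemma is a known type of bound, going back to Chepoi *et al.* (2007). We include a proof of the form that we need.

**Lemma 6.** *Given $m$ balls $\{v:d(v,y_i)\le r_i\}$ with centers $y_i\in V$, the vertices have at most $(m+1)^{h-1}$ distinct patterns of membership in these balls.*

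**Proof.** Otherwise, by the lemma of Sauer (1972), all $2^h$ patterns occur on some $h$ of the balls, say the first $h$. Put $g_i(v)=d(v,y_i)-r_i$, and place $v$ in the cell of the least $i\le h$ that minimizes $g_i(v)$.

Cell $i$ contains a vertex that lies in ball $i$ alone. Along a shortest path to $y_i$, the function $g_i$ decreases at least as fast as every other $g_j$. Hence cell $i$ is connected and contains $y_i$.

Take a vertex that lies in balls $i$ and $j$ alone, and suppose without loss of generality that it is in cell $i$. Along a shortest path from it to $y_j$, we have $g_j<g_k$ for all $k\notin\{i,j\}$. The path stays in cells $i$ and $j$, so these cells are adjacent. The cells form a $K_h$ minor, a contradiction. ■

Given a totally ordered partition of $V$, a part $Q$ is *weakly $t$-reachable* from a part $P$ if some path of length at most $t$ joins $P$ to $Q$ and meets no part that precedes $Q$. We use the following result.

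**Partition theorem** (Bourneuf and Pilipczuk, 2024, Theorem 1.7). *Given a network with no $K_h$ minor and a number $\Delta>0$, one can compute in polynomial time an ordered partition of $V$ with two properties. Each part induces a subgraph of diameter at most $\Delta$. For every $t>\Delta$, the number of parts weakly $t$-reachable from any one part is at most*

$$\binom{h-2+2\lceil4ht/\Delta\rceil}{h-1}\Bigl(12+\frac{8t}{\Delta}\Bigr)(h-1)=(ht/\Delta)^{O(h)}.$$

The next lemma adapts a counting argument of Joret and Rambaud (2023) to edge lengths and vertex weights.

**Lemma 7.** *Let $\mu$ be a nonnegative measure on $V$ with $\mu(V)\ge1$, and let $0<\xi\le B$. Then $V$ can be partitioned into at most $\mu(V)(hB/\xi)^{O(h^2)}$ classes such that any two vertices $x,x'$ of one class satisfy*

$$\mu\{v:\ d(x,v)\le B\ \text{ and }\ d(x',v)>d(x,v)+\xi\}<1. \tag{9}$$

**Proof.** Apply the partition theorem with $\Delta=\xi/3$, and let $K$ be its bound for $t=3B$. Choose a vertex $y_Q$ in each part $Q$. Let $\mathcal R(v)$ be the set of parts weakly $B$-reachable from the part of $v$. Call $Q$ *heavy* if $\mu\{v:Q\in\mathcal R(v)\}\ge1/K$. Since $|\mathcal R(v)|\le K$, there are at most $K^2\mu(V)$ heavy parts.

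The vertices $x$ with no heavy part in $\mathcal R(x)$ form one class. For every other $x$, let $Q(x)$ be the last heavy part in $\mathcal R(x)$. Every heavy $Q\in\mathcal R(x)$ is weakly $3B$-reachable from $Q(x)$, as one sees by joining the two witnessing paths inside the part of $x$.

Classify these vertices $x$ by $Q(x)$ and by their pattern of membership in the following balls. The centers are the $y_Q$ with $Q$ weakly $3B$-reachable from $Q(x)$. The radii are $i\xi/3$ for integers $0\le i\le\lceil6B/\xi\rceil$. By Lemma 6, the total number of classes is at most

$$1+K^2\mu(V)\bigl(K(6B/\xi+2)+1\bigr)^{h-1}.$$

Let $x,x'$ be in one class and let $d(x,v)\le B$. Among the parts met by a shortest path from $x$ to $v$, let $Q$ be the earliest in the order. Then $Q\in\mathcal R(x)\cap\mathcal R(v)$ and $d(x,y_Q)\le2B$. If $Q$ is heavy, the classification gives $d(x',y_Q)\le d(x,y_Q)+\xi/3$, and hence

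$$d(x',v)\le d(x,y_Q)+d(y_Q,v)+\xi/3\le d(x,v)+\xi.$$

Each $v$ counted in (9) therefore has in $\mathcal R(v)$ one of the at most $K$ non-heavy parts of $\mathcal R(x)$. Each such part accounts for measure less than $1/K$. ■

**Theorem 4.** *Let $G$ have no $K_h$ minor, where $h\ge3$, and let the data have spread $\rho$. For every $p\ge1$ and $0<\varepsilon\le1$, there is a $(1+\varepsilon)$-unionwise permanent solution of at most $p\,(h\rho/\varepsilon)^{O(h^2)}$ vertices. For fixed $h$ and rational data, it can be constructed in time polynomial in the input size and $\rho/\varepsilon$.*

**Proof.** In this proof, $A$ is a vertex plan with $F(l,A)\le7Z$. Such a plan can be found in polynomial time (Charikar *et al.*, 2002). Let $\eta$ be the largest integer power of 2 not exceeding $\varepsilon/(105\rho)$, and put $\tau=\eta F(l,A)/p$.

We construct a set $U\supseteq A$ in which every vertex $x$ has a substitute $x'\in U$ satisfying

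$$\sum_vl_v\Bigl(d(x',v)-d(x,v)-7\eta\bigl(d(x,v)+d(A,v)\bigr)\Bigr)_+\le7\tau. \tag{10}$$

This suffices. Given $w\in H$, replace each member of an optimal vertex plan by its substitute. By (10) and (3), the cost increases by at most

$$7\eta\bigl(z(w)+F(w,A)\bigr)+7\rho p\tau\le105\rho\eta\,z(w)\le\varepsilon z(w).$$

*Construction.* For integer powers $t$ of 2, define nested sets $A_t$ as follows. For all sufficiently small $t$, let $A_t=A$. Let $A_{2t}$ be a maximal subset of $A_t$ whose mutual distances are at least $2t$. Every member of $A$ is then within $2t$ of $A_t$.

The *scale* of a vertex $x\notin A$ is the power $r$ of 2 with $r\le d(x,A)<2r$. For each of the at most $n$ scales that occur, put $R=r/\eta$ and make these definitions.

- A vertex $v$ is *active* if $d(A,v)\ge\eta r$. The measure $\nu_r$ gives mass $l_vr/\tau$ to each active vertex and zero to the others.
- A point $a\in A_{\eta r}$ is *crowded* if another point of $A_{\eta r}$ lies within $4R$ of it.
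- A point $a\in A_{\eta r}$ is *busy* if it is crowded or if $\nu_r\{v:d(a,v)\le2R\}\ge1$.
- The measure $\mu_r$ is $\nu_r$ plus a unit mass at each busy point.

For each scale with a busy point, apply Lemma 7 to $\mu_r$ with $B=2R$ and $\xi=\eta r$. Let $U$ consist of $A$ and one vertex from every class so obtained. All these steps take polynomial time.

*Size.* The scales at which $v$ is active have sum at most $2d(A,v)/\eta$. Hence

$$\sum_r\nu_r(V)\le\frac{2F(l,A)}{\eta\tau}=\frac{2p}{\eta^2}.$$

At one scale, the balls of radius $2R$ around the uncrowded points are disjoint. At most $\nu_r(V)$ of these points are therefore busy.

Each crowded point in $A_{16R}$ has a point of $A_{\eta r}\setminus A_{16R}$ within distance $4R$, and no two points of $A_{16R}$ can share such a point. There are thus at most $2|A_{\eta r}\setminus A_{16R}|$ crowded points. A member of $A$ lies in $A_{\eta r}\setminus A_{16r/\eta}$ for at most $\log_2(16/\eta^2)$ scales.

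It follows that $\sum_r\mu_r(V)=O(p/\eta^2)$. Since $B/\xi=2/\eta^2$, Lemma 7 gives $|U|\le p\,(h/\eta)^{O(h^2)}$.

*Substitutes.* If $x\in A$, take $x'=x$. Otherwise let $r$ be the scale of $x$, and let $a$ be a nearest point of $A_{\eta r}$. Then $d(x,a)\le3r$, and

$$r\le d(x,v)+d(A,v)\qquad\text{for all }v. \tag{11}$$

Call $v$ *near* if $d(x,v)\le R$. Near vertices lie within $2R$ of $a$. A near inactive vertex $v$ lies within $3\eta r$ of some $a_v\in A_{\eta r}$, and $a_v$ lies within $2R$ of both $x$ and $a$.

*Case 1: $a$ is not busy.* Take $x'=a$. Since $a$ is not crowded, every near inactive $v$ has $a_v=a$, so $d(x',v)\le3\eta r$. The near active vertices have $\nu_r$-measure less than 1.

*Case 2: $a$ is busy.* Let $x'$ be the vertex chosen from the class of $x$ at scale $r$. The exceptional set in (9) contains no busy point, because each has mass at least 1. Hence $d(x',a)\le d(x,a)+\eta r$, and so $d(x,x')\le7r$. For a near inactive $v$, the point $a_v$ either equals $a$ or is crowded, so it is busy. Therefore

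$$d(x',v)\le d(x',a_v)+3\eta r\le d(x,a_v)+4\eta r\le d(x,v)+7\eta r.$$

By (9), the near active vertices satisfy $d(x',v)\le d(x,v)+\eta r$, apart from a set of $\nu_r$-measure less than 1.

In both cases $d(x,x')\le7r$. Also, $d(x',v)\le d(x,v)+7\eta r$ for all near $v$, except for active vertices of total lower weight less than $\tau/r$. These exceptions contribute at most $7\tau$ to (10). The other near vertices contribute nothing, by (11). A vertex that is not near has $7r<7\eta\,d(x,v)$, so it also contributes nothing. This proves (10). ■

The preceding theorems determine the threshold of every class of graphs.

**Corollary 1.** *Let $p\ge1$ and $\rho>1$. A class $\mathcal G$ of connected graphs has threshold $1$ if, for some $h$, none of its members has a $K_h$ minor. Otherwise its threshold is $\alpha(\rho)$.*

**Proof.** The upper bounds are Theorems 4 and 1. Suppose that $\mathcal G$ has arbitrarily large complete minors, and let $1\le\beta<\alpha$.

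Take the $n$-vertex network $G_0$ of Theorem 2 and a graph $G\in\mathcal G$ with a $K_n$ minor. Since $G$ is connected, its vertices can be partitioned into connected, pairwise adjacent sets $T_v$, indexed by the vertices of $G_0$. Give length $\zeta$ to the edges inside these sets, and length $d_{G_0}(v,v')$ to the edges between $T_v$ and $T_{v'}$. Put the interval of $v$ on one vertex of $T_v$, and give all other vertices weight zero.

As $\zeta\to0$, the cost of each vertex plan in $G$ tends to the cost of its image in $G_0$. There are finitely many vertex plans and finitely many realizations $w^x$. For small $\zeta$, every $\beta$-optimal vertex plan for $w^x$ therefore meets $T_x$, for each depot $x$.

An edge meets at most two of the sets. A $\beta$-unionwise permanent solution in $G$ thus has at least $(n-p-O(\log n))/2$ points, which is unbounded. ■

## 5. Conclusions

For a fixed number of facilities and a finite spread $\rho$, the worst-case value of reserving sites is described by the single constant $\alpha(\rho)<2$. Any larger ratio is guaranteed by a set whose size does not depend on the network, while any smaller ratio can require almost one site per vertex. The obstruction comes only from large complete minors. Without them, a number of sites proportional to $p$ keeps the cost within any fixed tolerance of the optimum for every realization.

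Three questions remain open here. The size bounds have large constants and exponents, which we have not tried to optimize. The constructions give worst-case guarantees and need not find the smallest set for a given instance. Finally, Theorem 3 shows that for $1<\rho\le1.01$, sets of size polynomial in $p$ cannot approach $\alpha(\rho)$ on general networks. We have not determined the best ratio for such sets.

## References

Anand, A. and Lee, E. (2024) Separating $k$-median from the supplier version. arXiv:2401.13819.

Averbakh, I. (2005) The minmax relative regret median problem on networks. *INFORMS Journal on Computing*, **17**, 451–461.

Averbakh, I. and Berman, O. (2000) Minmax regret median location on a network under uncertainty. *INFORMS Journal on Computing*, **12**, 104–110.

Bourneuf, R. and Pilipczuk, M. (2024) Bounding $\varepsilon$-scatter dimension via metric sparsity. arXiv:2410.10191.

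Charikar, M., Guha, S., Tardos, É. and Shmoys, D.B. (2002) A constant-factor approximation algorithm for the $k$-median problem. *Journal of Computer and System Sciences*, **65**, 129–149.

Chepoi, V., Estellon, B. and Vaxès, Y. (2007) Covering planar graphs with a fixed number of balls. *Discrete and Computational Geometry*, **37**, 237–244.

Cohen-Addad, V., Gupta, A., Kumar, A., Lee, E. and Li, J. (2019a) Tight FPT approximations for $k$-median and $k$-means. arXiv:1904.12334.

Cohen-Addad, V., Pilipczuk, Ma. and Pilipczuk, Mi. (2019b) Efficient approximation schemes for uniform-cost clustering problems in planar graphs. arXiv:1905.00656.

Demir, M.H., Tansel, B.Ç. and Scheuenstuhl, G.F. (2005) Tree network 1-median location with interval data: a parameter space-based approach. *IIE Transactions*, **37**, 429–439.

Feige, U. (1998) A threshold of $\ln n$ for approximating set cover. *Journal of the ACM*, **45**, 634–652.

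Guha, S. and Khuller, S. (1999) Greedy strikes back: improved facility location algorithms. *Journal of Algorithms*, **31**, 228–248.

Gupta, S., Moondra, J. and Singh, M. (2025) Provably small portfolios for multiobjective optimization with application to subsidized facility location. arXiv:2510.20555.

Hakimi, S.L. (1965) Optimum distribution of switching centers in a communication network and some related graph theoretic problems. *Operations Research*, **13**, 462–475.

Jaiswal, R. and Kumar, A. (2023) Universal weak coreset. arXiv:2305.16890.

Joret, G. and Rambaud, C. (2023) Neighborhood complexity of planar graphs. arXiv:2302.12633.

Mettu, R.R. and Plaxton, C.G. (2003) The online median problem. *SIAM Journal on Computing*, **32**, 816–832.

Sauer, N. (1972) On the density of families of sets. *Journal of Combinatorial Theory, Series A*, **13**, 145–147.

Shalev-Shwartz, S. and Ben-David, S. (2014) *Understanding Machine Learning: From Theory to Algorithms*, Cambridge University Press, New York, NY.
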